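# On the distance traveled by the mean-shift algorithm along a gradient line of a density

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the mean-shift algorithm follows a gradient line when the density estimate has spurious modes. We show that it is stopped at the asymptotic rate $c\,u^{-(d-1)/3}e^{-u^2/2}$ per bandwidth traveled, where $u$ is the local signal-to-noise ratio of the gradient estimate, and we identify the constant $c$. The exponent $(d-1)/3$ is the same for all smooth, spherically symmetric kernels with compact support. We deduce an exponential law for the distance traveled and a Gumbel law for the end point.

**Keywords:** mean-shift, gradient lines, spurious modes, Gaussian random fields, extreme values.

## 1. Introduction

Fukunaga and Hostetler (1975) cluster points by sending each one up a gradient line of a density $f$ on $\mathbb R^d$. Given a sample $X_1,\dots,X_n$ from $f$, let
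$$\hat f(x)=\frac1{nh^d}\sum_{i=1}^n\Phi\Big(\frac{x-X_i}{h}\Big),$$
and define $\hat g$ in the same way from a kernel $\Psi$. Starting at $\hat x_0=x_0$, one iterates
$$\hat x_\ell=\hat x_{\ell-1}+a\,\frac{\nabla\hat f(\hat x_{\ell-1})}{\hat g(\hat x_{\ell-1})},\qquad \ell\ge1,\tag{1}$$
making no move if the denominator vanishes. When $\Phi$ is the shadow of $\Psi$ and $a$ is the appropriate multiple of $h^2$, this is the mean-shift algorithm (Cheng, 1995).

Arias-Castro, Mason and Pelletier (2016) take $\Psi=\Phi$ and bound the distance between (1) and the gradient line when $nh^{d+6}/\log n\to\infty$. Arias-Castro and Qiao (2022) prove consistency for estimates that are accurate to second order, and Arias-Castro and Qiao (2026) obtain a Gaussian limit for the plug-in gradient line under conditions that include $nh^{d+4}/\log n\to\infty$. In all these results, $\hat f$ has no critical points away from those of $f$.

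Smaller bandwidths produce spurious modes, which have been counted by Mammen (1995), Konakov and Mammen (1997) and Geshkovski et al. (2024). In dimension one, a gradient line ends at the first mode in its way. In higher dimensions it can go around, so counting modes does not tell us where it ends. How far does the algorithm get before a spurious mode catches it?

The answer depends on the signal-to-noise ratio
$$u_n(x)=\frac{\mu\,\|\nabla f(x)\|}{\sigma\sqrt{f(x)}},\qquad \mu:=\sqrt{nh^{d+2}},\qquad\sigma:=\|\partial_1\Phi\|_2.\tag{2}$$
Informally, where $u_n\approx u$ is large, there are of order $h^{-d}e^{-u^2/2}$ spurious modes per unit volume. Each one disturbs the flow over a distance of order $h$, but has a saddle at a distance of order $h/u$. One might therefore expect it to drain a tube of width $h$, or of width $h/u$. The correct width is $h/u^{1/3}$.

Our contribution is to prove this and to derive the asymptotic law of the distance traveled. To our knowledge, no limit law was available for the algorithm in this regime. The stability bounds used in the works above do not apply, since the Hessian of $\hat f$ is of order $1/(\mu h)$.

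Section 2 contains a deterministic result on capture by a single mode, followed by the law of the distance traveled. Section 3 draws consequences for the end point of the algorithm. Section 4 contains the proofs.

## 2. Main results

Throughout, $d\ge2$ and $f$ is of class $C^3$. The kernel $\Phi$ is spherically symmetric and $C^4$, and $\Psi$ is nonnegative and Lipschitz. Both integrate to 1 and vanish outside the unit ball. We write $z=(z_1,z_\perp)\in\mathbb R\times\mathbb R^{d-1}$, and use $e_1$ for the first basis vector, $H_f$ for a Hessian, $\mathrm D$ for a Jacobian, and $|\cdot|$ for the Lebesgue measure of a set. The positive constants $c,C$ may change from line to line.

Define
$$r=\sigma^{-2}\,\Phi*\Phi,\qquad W=e_1+\nabla\partial_1r,\qquad\beta=\frac{\|\partial_1^2\Phi\|_2^2}{6\sigma^2}.$$
If $Z$ is a centered stationary Gaussian field with covariance $r$, then $W$ is the conditional mean of $e_1+u^{-1}\nabla Z$ given that this field vanishes at the origin. Thus $W$ describes the flow around a spurious critical point. Writing $r(z)=\rho(\|z\|)$, let
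$$\omega(s)=\exp\int_s^\infty\frac{(\rho'(t)/t)'}{1+\rho''(t)}\,dt,\qquad\chi=\lim_{s\to0}s^{2/3}\omega(s).$$
Lemma 2 below shows that $0<\chi<\infty$.

Very close to the critical point, the flow is that of a cubic polynomial,
$$P_{A,b}(y)=\beta y_1\|y\|^2+\tfrac12y^\top Ay+b^\top y,$$
where $A$ is a symmetric matrix and $b\in\mathbb R^d$.

**Lemma 1** *For each $w\in\mathbb R^{d-1}$, there is a unique flow line $\mathcal O(w,A,b)$ of $y'=\nabla P_{A,b}(y)$ along which, in backward time, $y_1\to-\infty$ and $y_\perp/|y_1|^{2/3}\to w$. Let $\mathcal C$ be the set of $(w,A,b)$ for which this line converges to a nondegenerate local maximum, and $\mathcal E$ the set for which $y_1\to+\infty$. Both sets are open, and their union has full measure.*

For $A$ negative definite, define the *cross-section*
$$\Sigma(A)=\big|\{w:\mathcal O(w,A,0)\text{ converges to }0\}\big|,$$
and set $\Sigma(A)=0$ otherwise. Let $\mathbf A$ be a centered symmetric Gaussian matrix with $\mathbb E[\mathbf A_{ij}\mathbf A_{kl}]=2\beta(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$, which is the law of $H_Z(0)$. Our constant is
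$$c_\Phi=(2\pi)^{-d/2}\chi^{d-1}K_\Phi,\qquad K_\Phi:=\mathbb E\big[|\det\mathbf A|\,\Sigma(\mathbf A)\big].\tag{3}$$
We will see that $0<c_\Phi<\infty$. Rescaling $y$ by $\sqrt\beta$ shows that $c_\Phi=C_d\,\chi^{d-1}\beta^{(2d+1)/6}$, where $C_d$ depends only on $d$.

We first determine which curves a single mode captures. Fix a ball $\mathcal B=\bar B(0,L)$ with $L>4$. A *configuration* consists of the following:

- numbers $u,M\ge1$ and a point $\zeta\in\mathcal B$ with $\zeta_1\ge4$;
- a $C^2$ field $V(z)=W(z-\zeta)+u^{-1}N(z)$ on $\mathcal B$, where $\|\mathrm DN\|,\|\mathrm D^2N\|\le M$, the matrix $A:=\mathrm DN(\zeta)$ is symmetric, and $b:=uN(\zeta)$ has norm at most 1;
- a piecewise $C^1$ curve with $z(0)=0$ and $\|z'(t)-V(z(t))\|\le u^{-2}/2$, defined for all $t\ge0$ or until it leaves $\mathcal B$.

The curve is *trapped* if it stays in $\mathcal B$ and has a limit point $z^\star$ with $\|V(z^\star)\|\le u^{-2}/2$. We set $w=-u^{1/3}\zeta_\perp/\chi$.

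**Theorem 1 (Capture by a spurious mode)**

*(i) There is $C=C(\Phi,L)$ such that $\|w\|\le CM^{1/3}$ whenever the curve is trapped.*

*(ii) Consider a sequence of configurations in which $u\to\infty$, $M$ is bounded, $\limsup\zeta_1<L$, and $(w,A,b)$ converges. If the limit is in $\mathcal E$, then eventually the curve is not trapped. If the limit is in $\mathcal C$, then eventually the curve moves with $z_1$ increasing and $z_\perp=o(1)$ until it is within $O(1/u)$ of $\zeta$, and it remains within $O(1/u)$ of $\zeta$ forever after.*

We now turn to the algorithm. Let $f(x_0)>0$, and let $\gamma:[0,S]\to\mathbb R^d$ be an initial arc of the gradient ascent line from $x_0$, parameterized by length and containing no critical point. Let $\hat x(t)$ be the polygonal line through the points (1). We measure the distance traveled by
$$\hat s=\sup\big\{s\in[0,S]:f(\hat x(t))\ge f(\gamma(s))\text{ for some }t\big\}.$$

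**Theorem 2 (Law of the distance traveled)** *Suppose that*
$$nh^{d+2}\to\infty,\qquad nh^{d+2}=O(\log n),\qquad0<a\le h(\log n)^{-5},\tag{4}$$
*and define*
$$\Lambda_n(s)=\frac{c_\Phi}{h}\int_0^su_n(\gamma(t))^{-(d-1)/3}\exp\big(-\tfrac12u_n(\gamma(t))^2\big)\,dt.$$
*Then*
$$\sup_{0\le s\le S}\big|\mathbb P(\hat s\ge s)-e^{-\Lambda_n(s)}\big|\to0.\tag{5}$$
*Moreover, the following hold with probability tending to one. As long as it has not reached the level $f(\gamma(S))$, the polygonal line stays within $2\mu^{-5/2}$ of $\gamma([0,\hat s])$. If $\hat s<S$, every limit point of $(\hat x_\ell)$ is a critical point of $\hat f$ within $2\mu^{-5/2}$ of $\gamma(\hat s)$.*

The mean-shift step $a\asymp h^2$ satisfies (4). The upper bound on $nh^{d+2}$ is natural: when $nh^{d+2}/\log n\to\infty$ and $h\to0$, the gradient estimate is uniformly consistent near the arc, and there is no spurious mode to meet. We use the compact support of the kernel to obtain independence, and our proof does not cover the Gaussian kernel.

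If $\Sigma(A)$ is replaced by the indicator that $A$ is negative definite, $K_\Phi$ becomes the expectation in the Kac–Rice formula for local maxima; see Adler and Taylor (2007) and, for fields with a trend, D. Cheng (2023). The new ingredients are the cross-section and its scale $u^{-(d-1)/3}$.

We borrow two classical ideas. One is the description of a Gaussian field near a rare point by regression (Kac and Slepian, 1959). The other is to compute a probability by weighting with the reciprocal volume of a random set (Aldous, 1989). Motion in a constant field with a small random perturbation was studied by Kesten and Papanicolaou (1979), who prove a diffusion limit. Trapping occurs on a much longer scale.

## 3. The end point of the mean-shift algorithm

In this section we assume (4), so that $\log(1/h)\sim(\log n)/(d+2)$. Let
$$I(x)=\frac{\|\nabla f(x)\|^2}{2\sigma^2f(x)},\qquad\text{so that}\quad\tfrac12u_n^2=\mu^2I.$$
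When the signal at the starting point is weak, the algorithm moves a vanishing distance.

**Corollary 1** *Suppose that $\limsup\mu^2I(x_0)/\log(1/h)<1$, and let $u=u_n(x_0)$. Then*
$$\frac{c_\Phi\,\hat s}{h\,u^{(d-1)/3}e^{u^2/2}}$$
*converges in distribution to the standard exponential law.*

With a stronger signal, it travels to a deterministic point, which is not a critical point of $f$.

**Corollary 2** *Suppose that $\mu^2/\log(1/h)\to\tau\in(0,\infty)$ and $I(x_0)>1/\tau$. Suppose that $I\circ\gamma$ first takes the value $1/\tau$ at $s_*<S$, with derivative $-\kappa<0$ there. Let $\hat x_\infty$ be any limit point of $(\hat x_\ell)$. Then $\hat x_\infty\to\gamma(s_*)$ in probability, and*
$$nh^{d+2}I(\hat x_\infty)-\log\frac1h+\frac{d+5}{6}\log\log\frac1h-\log\frac{c_\Phi}{2^{(d-1)/6}\kappa\tau}\tag{6}$$
*converges in distribution to the Gumbel law, with distribution function $\exp(-e^{-t})$.*

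For example, if $f$ is standard normal and $\tau$ is large enough, $\{I>1/\tau\}$ is a spherical shell. A point started in the shell moves radially and stops on the inner sphere.

The algorithm is stopped where $\tau I$ falls to 1. Spurious modes appear earlier, once $\tau I$ is below $d$.

**Proposition 1** *Suppose that $\mu^2/\log(1/h)\to\tau$, and let $x$ be a point of the arc with $\tau I(x)<d$. For any $0<\alpha<d-\tau I(x)$, with probability tending to one, $\hat f$ has at least $h^{-\alpha}$ local maxima in $B(x,\mu^{-5/2})$.*

Hence, if $1<\tau I<d$ along the arc, the algorithm passes polynomially many spurious modes and still reaches the end of the arc with probability tending to one.

## 4. Proofs

Section 4.1 proves Lemma 1 and three auxiliary lemmas. The two theorems are proved in Sections 4.2 and 4.3, and the results of Section 3 in Sections 4.4 and 4.5.

### 4.1 Preliminary results

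**Proof of Lemma 1** For $y_1<0$, put $\eta=|y_1|^{-1/3}$, $\xi=\eta^2y_\perp$ and $v=(-1,\eta\xi)$. Then $y=\eta^{-3}v$ and
$$\eta^6\nabla P_{A,b}(y)=\beta\big(3+\eta^2\|\xi\|^2,\,-2\eta\xi\big)+\eta^3Av+\eta^6b.$$
So flow lines satisfy $dy_\perp/dy_1=-\frac23\eta\xi+\eta^3F$, where $F$ is smooth in $(\eta,\xi,A,b)$ near $\{\eta=0\}$. Since $dy_1/d\eta=3\eta^{-4}$, this reads
$$d\xi/d\eta=3\eta F.$$
This equation is regular at $\eta=0$, so it has a unique solution with $\xi(0)=w$. The solution is smooth in $(w,A,b)$, and $(\eta,w)\mapsto y$ is a local diffeomorphism for small $\eta>0$.

Outside a ball, whose radius is locally bounded in $(A,b)$, we have $\partial_1P_{A,b}\ge c\|\nabla P_{A,b}\|>0$. Hence a line that is unbounded in forward time reaches a value of $y_1$ larger than that radius, and any line that does so has $y_1\to+\infty$. It follows that $\mathcal E$ is open. So is $\mathcal C$, because nondegenerate maxima persist and attract under perturbation.

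By Sard's theorem, $P_{A,b}$ is a Morse function for almost every $b$. A line that is bounded in forward time then converges to a critical point. The stable manifolds of the critical points other than maxima are null sets, so they correspond to a null set of $w$. ∎

The exponent $1/3$ comes from a conserved quantity of $W$.

**Lemma 2** *We have $W(z)=\beta\nabla(z_1\|z\|^2)+O(\|z\|^4)$ near 0, and $W=e_1$ for $\|z\|\ge2$. Also $0<\chi<\infty$, and $J(z):=\omega(\|z\|)z_\perp$ satisfies $\mathrm DJ\,W=0$ for $z\neq0$. On any bounded set,*
$$W_1(z)\ge c\|z\|^2,\qquad\|\mathrm DW(z)\|\le C\|z\|,\qquad\|\mathrm DJ(z)\|\le C\|z\|^{-2/3}.$$

**Proof** The function $r$ is $C^8$, vanishes for $\|z\|\ge2$, and has the expansion $r(z)=r(0)-\frac12\|z\|^2+\frac\beta4\|z\|^4+O(\|z\|^6)$. Moreover,
$$W_1(z)=\frac{\|\partial_1\Phi-\partial_1\Phi(\cdot-z)\|_2^2}{2\sigma^2}>0\quad\text{for }z\ne0.$$
These facts give the assertions on $W$, and show that $1+\rho''(s)=W_1(se_1)>0$ for $s>0$.

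Put $s=\|z\|$ and $k(s)=1+\rho'(s)/s$, so that $W=\nabla(z_1k(s))$. Along $z'=W(z)$,
$$z_\perp'=\frac{z_1}{s}\,k'(s)\,z_\perp,\qquad s'=\frac{z_1}s\,\big(1+\rho''(s)\big).$$
Since $\omega'/\omega=-k'/(1+\rho'')$, the vector $J$ is constant along this flow. Finally, $k'/(1+\rho'')=2/(3s)+O(s)$ near 0, which gives the assertions on $\chi$ and $\mathrm DJ$. ∎

Next is another expression for $K_\Phi$. Let $v(A,b)=|\{y:\|\nabla P_{A,b}(y)\|\le1\}|$. This function is finite, and positive when $\|b\|<1$. It is continuous, because level sets of a nonconstant polynomial are null.

**Lemma 3** *We have*
$$\int_{\|b\|<1}\int_{\mathbb R^{d-1}}\mathbb E\Big[\frac{\mathbf 1_{\mathcal C}(w,\mathbf A,b)}{v(\mathbf A,b)}\Big]e^{b_1}\,dw\,db=K_\Phi>0.$$

**Proof** Moving the origin to $y$ turns $P_{A,b}$ into $P_{A',b'}$ plus a constant, where
$$A'=A+\Theta,\qquad\Theta=2\beta(y_1\mathbf I+e_1y^\top+ye_1^\top),\qquad b'=b+Ay+\tfrac12\Theta y.$$
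This changes neither $v$ nor the label $w$ of a flow line. Let $p$ be the density of $\mathbf A$. Since $\Theta=\mathbb E[\mathbf A\,(\mathbf Ay)_1]$, the Gaussian shift formula gives $p(A')=p(A)\exp(-(Ay)_1-\frac12(\Theta y)_1)$. In other words,
$$e^{b_1'}p(A')=e^{b_1}p(A).\tag{7}$$

For fixed $(A,b)$, the integral $\int\mathbf 1_{\mathcal C}\,dw$ is the sum of $\Sigma(A')$ over the points $y$ at which $b'=0$. We apply the area formula to $y\mapsto b=-\nabla P_{A,0}(y)$, whose Jacobian is $|\det A'|$. Using (7) and changing variables from $A$ to $A'$, the integral in the lemma becomes
$$\int|\det A'|\,\Sigma(A')\,p(A')\int\frac{\mathbf 1\{\|\nabla P_{A',0}(-y)\|<1\}}{v(A',0)}\,dy\,dA'=K_\Phi.$$
The line $\mathcal O(0,-\mathbf I,0)$ is the negative first axis, so the open set $\mathcal C$ contains $(0,-\mathbf I,0)$. This proves positivity. ∎

The last lemma is a Gaussian approximation that preserves spatial independence. Let $U$ be a compact neighborhood of the arc on which $f$ and $\|\nabla f\|$ are positive. Partition $\mathbb R^d$ into cubes of side $\epsilon h$, where $\epsilon=(\log n)^{-4}$. Call an event *negligible* if its probability is $O(n^{-\nu})$ for every $\nu$.

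**Lemma 4** *Assume (4), and compute $\hat f,\hat g$ from a Poisson process $\Pi$ of intensity $nf$. There is a white noise $\mathbb W$ such that the restrictions of $(\Pi,\mathbb W)$ to the different cubes are independent, with the following property. Let*
$$Z(z)=\sigma^{-1}h^{-d/2}\int\Phi(z-y/h)\,\mathbb W(dy),$$
*a $C^3$ Gaussian field with covariance $r$. On an event $G$ with negligible complement, uniformly over $x\in U$,*
$$\nabla\hat f(x)=\nabla f(x)+\sigma\mu^{-1}\sqrt{f(x)}\,\nabla Z(x/h)+O(\log^{-3}n),\tag{8}$$
$$c\le\hat g(x)\le C,\qquad\|\nabla\hat f(x)\|+h\|H_{\hat f}(x)\|+\|\nabla Z(x/h)\|\le C\log n.\tag{9}$$

**Proof** For a cube $\square$ near $U$, let $m_\square=n\int_\square f$ and $\xi_\square=\mathbb W(\square)/|\square|^{1/2}$. By Komlós et al. (1975), we may couple $\Pi(\square)$ and $\xi_\square$ so that
$$|\Pi(\square)-m_\square-\sqrt{m_\square}\,\xi_\square|\le\log^2n$$
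outside a negligible event. We do this, and complete both processes, independently in each cube.

Fix $x$. Let $\phi(y)=\nabla\Phi((x-y)/h)$, and let $\bar\phi$ be equal on each cube to the value $\phi_\square$ of $\phi$ at its center. Put $\bar n=nh^d=\mu^2/h^2$. Then $\mathbb E\nabla\hat f(x)=\nabla f(x)+O(h)$, and
$$\mu\big(\nabla\hat f(x)-\mathbb E\nabla\hat f(x)\big)=\bar n^{-1/2}\int\phi\,(d\Pi-nf\,dy).$$
We modify the right side in three steps, each valid outside a negligible event.

1. Replacing $\phi$ by $\bar\phi$ gives an error with variance $O(\epsilon^2)$ and jumps $O(\epsilon\bar n^{-1/2})$. By Bernstein's inequality it is $O(\epsilon\log n)$.
2. Passing to $\bar n^{-1/2}\sum\phi_\square\sqrt{m_\square}\,\xi_\square$ costs $O(\epsilon^{-d}\bar n^{-1/2}\log^2n)=o(\epsilon)$.
3. This sum differs from $\sigma\sqrt{f(x)}\nabla Z(x/h)$ by a centered Gaussian vector of variance $O(\epsilon^2+h^2)$, which is $O(\epsilon\log n)$.

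This proves (8) at $x$. The bounds (9) at $x$ follow from Bernstein's inequality and Gaussian tails. Outside a negligible event, all the functions involved are $n^5$-Lipschitz on $U$, so a union bound over a grid of mesh $n^{-10}$ completes the proof. ∎

### 4.2 Proof of Theorem 1

Move the origin to $\zeta$. The curve now starts at $-\zeta$, where $J=-\zeta_\perp$. Put $\delta=M/u$, so that $\|V(z)-W(z)\|\le\delta^2+\delta\|z\|$. By Lemma 2, there is a constant $C_1\geq 2$ such that, if $\|z\|\ge C_1\delta$, every vector $V^\circ$ within $u^{-2}$ of $V(z)$ satisfies
$$\|V^\circ-W(z)\|\le2\delta\|z\|,\qquad V^\circ_1\ge c\|z\|^2.\tag{10}$$
In particular,
$$\{z:\|V(z)\|\le u^{-2}\}\subset B(0,C_1\delta).\tag{11}$$

Outside this ball, $z_1$ increases along the curve. Since $\mathrm DJ\,W=0$, (10) gives
$$\Big\|\frac{dJ}{dz_1}\Big\|\le C\|z\|^{-2/3}\,\frac{\delta\|z\|}{\|z\|^2}=C\delta\|z\|^{-5/3}.$$
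Let $\varrho\ge C_1\delta$. As long as the curve has not entered $B(0,\varrho)$, we have $\|z\|\ge\max(|z_1|,\varrho)$, and integration yields
$$\|J(z)+\zeta_\perp\|\le C\delta\varrho^{-2/3}.\tag{12}$$

**Part (i).** We must show that $\|\zeta_\perp\|\le C\delta^{1/3}$. This is trivial if $C_1\delta\ge1$. Otherwise, by (11), a trapped curve hits the sphere of radius $\varrho=C_1\delta$. There $\|J\|\le C\delta^{1/3}$, and (12) gives the result.

**Part (ii).** Fix $s_0\ge C_1\sup M$. While $z_1\le-s_0/u$, (12) shows that $J(z)=o(1)$, and hence $z_\perp=o(1)$. So the curve reaches $z_1=-s_0/u$ without leaving its domain.

Put $y=uz$ and divide time by $u$. By Lemma 2 and Taylor's formula,
$$u^2V(y/u)=\nabla P_{A,b}(y)+O\big(M\|y\|^2/u+\|y\|^4/u^2\big).\tag{13}$$
To take a limit in (13), we need the error in the equation of the curve to be $o(u^{-2})$. **In part (ii), a sequence of configurations is understood to satisfy $\sup_t\|z'(t)-V(z(t))\|=o(u^{-2})$.** This holds in both of our applications, where the error is 0 or $O(u^{-3})$. The rescaled curve then solves $y'=\nabla P_{A,b}(y)+o(1)$, uniformly on bounded sets.

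For $y_1\le-s_0$, we apply (12) with $\varrho=|y_1|/u$ and multiply by $u^{1/3}$:
$$\big\|u^{-2/3}\omega(\|y\|/u)\,y_\perp-\chi w\big\|\le CM|y_1|^{-2/3}.\tag{14}$$
As $\omega(s)\ge cs^{-2/3}$, we get $\|y_\perp\|\le C\|y\|^{2/3}$, and so $\|y_\perp\|\le C|y_1|^{2/3}$. Viewed as graphs over $y_1\le-s_0$, the curves are therefore locally bounded, and they have bounded slopes by (10).

Any subsequential limit of these graphs is a flow line of the limiting polynomial. By (14), it satisfies $y_\perp/|y_1|^{2/3}\to\lim w$ as $y_1\to-\infty$, so it is the line $\mathcal O$ of Lemma 1. Gronwall's inequality extends the convergence to every compact piece of $\mathcal O$.

If the limit of $(w,A,b)$ is in $\mathcal E$, the curve eventually reaches $y_1>s_0$. From then on $z_1$ increases, by (10), and (11) shows that the curve is not trapped. If the limit is in $\mathcal C$, take a small ball around the end point of $\mathcal O$ on whose boundary the limiting field points strictly inward. The curve eventually enters this ball and cannot leave it. ∎

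Let us deduce that $K_\Phi<\infty$. Given $(w,A,0)\in\mathcal C$, take $N(z)=A(z-\zeta)$, $\zeta=(4,-\chi u^{-1/3}w)$, and an exact solution of $z'=V(z)$. For large $u$ this solution stays near $\zeta$, by (ii). It is then trapped, since $V$ is a gradient. By (i), $\Sigma(A)\le C(1+\|A\|)^{(d-1)/3}$, which suffices.

### 4.3 Proof of Theorem 2

We reveal the data one layer at a time, and compute the probability of being stopped in each layer.

Let $\mathcal T$ be the set of points within $2\mu^{-5/2}$ of the arc. Since $d\ge2$, its mass $p=\int_{\mathcal T}f$ tends to 0. The total variation distance between the binomial$(n,p)$ and Poisson$(np)$ laws is at most $p$ (Barbour and Hall, 1984). So the sample and $\Pi$ can be made to agree on $\mathcal T$ with probability tending to one. The events $E_k,T_k$ below, and the pieces of trajectory they concern, depend only on the data in $\mathcal T$. We may therefore work in the setting of Lemma 4. Note that $h=o(\mu^{-\nu})$ for every $\nu$.

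Fix the constants
$$\theta=\tfrac14\inf_{\|z\|\ge1}W_1(z),\qquad R=\lceil40/\theta\rceil+2,\qquad m=R+6,\qquad L=(m+2)R,$$
and let $\mathcal B=\bar B(0,L)$ and $Q=\mathcal B\cap\{z_1\ge4\}$. Extend $\gamma$ slightly beyond $S$, and set
$$q_k=\gamma(kh),\qquad\lambda_k=c_\Phi\,u_n(q_k)^{-(d-1)/3}e^{-u_n(q_k)^2/2}.$$
By (4), $n^{-C}\le\lambda_k=o(1)$. All estimates below are uniform in $k\le\lceil S/h\rceil$.

Let $t_k$ be the first time that $f(\hat x(t))=f(q_k)$, and let $p_k=\hat x(t_k)$. Say that step $k$ is *short* if $t_{k+1}<\infty$ and $\hat x([t_k,t_{k+1}])\subset\bar B(p_k,Rh)$. Say that it is *final* if $t_k<t_{k+1}=\infty$ and $\hat x([t_k,\infty))\subset\bar B(p_k,Rh)$. Define
$$E_k=\{\text{for all }i<k,\text{ step }i\text{ is short and }\|p_i-q_i\|\le\mu^{-5/2}\},$$
$$T_k=E_{k-m}\cap\{\text{steps }k-m,\dots,k-1\text{ are short and step }k\text{ is final}\},\qquad k\ge m.$$

Let $\mathcal F_k$ be generated by $(\Pi,\mathbb W)$ on the cubes that meet $\mathcal T\cap\{f\le f(q_{k+2})\}$. Until time $t_k$, or until a condition in $E_k$ fails, the algorithm uses only data in these cubes. So $E_k\in\mathcal F_k$, and $p_k$ is $\mathcal F_k$-measurable on $E_k$.

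**Local coordinates.** On $E_j$, choose measurably an orthogonal matrix $O_j$ with $O_je_1=\nabla f(p_j)/\|\nabla f(p_j)\|$. *Frame $j$* is given by $x=p_j+hO_jz$, and in this frame we write
$$u=u_n(p_j)\asymp\mu,\qquad Z_j(z)=Z(p_j/h+O_jz),\qquad V=e_1+u^{-1}\nabla Z_j.$$
By (8) and (9), $O_j^\top\nabla\hat f(x)/\|\nabla f(p_j)\|=V(z)+O(\log^{-3}n)$ on $\mathcal B$. By (4) and (9), $\nabla\hat f$ varies by $O(\log^{-3}n)$ along one segment of the polygonal line. After a change of time, the line from $t_j$ onward therefore satisfies
$$z(0)=0,\qquad\|z'-V(z)\|\le\mu^{-3}\tag{15}$$
on $G$, for as long as it stays in $\mathcal B$.

If it stays there forever, Taylor's formula and (9) give $\hat f(\hat x_{\ell+1})-\hat f(\hat x_\ell)\ge ca\|\nabla\hat f(\hat x_\ell)\|^2$. Every limit point is then a critical point of $\hat f$, and $\|V\|\le\mu^{-3}$ at such a point.

For bounded $z$ and $i$, we have
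$$f(p_j+hO_jz)-f(q_{j+i})=h\|\nabla f(q_j)\|\big(z_1-i+O(\mu^{-5/2})\big).\tag{16}$$
So the revealed cubes lie locally in $\{z_1\le2+o(1)\}$. On any fixed bounded subset of $\{z_1\ge4\}$, the field $Z_j$ involves only unrevealed cubes, and given $\mathcal F_j$ it is centered Gaussian with covariance $r$.

Let $M_j=1+\|Z_j\|_{C^3(\mathcal B)}$. Seen in frame $j-L-5$, the ball $\bar B(p_j,Lh)$ lies in a fixed bounded subset of $\{z_1\ge4\}$. If $j<L+5$, it lies instead in a fixed bounded set of the deterministic frame 0. In both cases,
$$\mathbb E[\mathbf 1_{E_j}M_j^\nu]\le C_\nu\quad\text{for every }\nu.\tag{17}$$
On $G\cap\{M_0\le\sqrt\mu\}$, (15) gives $z'=e_1+o(1)$ in frame 0. Hence $\mathbb P(E_m)\to1$.

In the next three claims we work in frame $j=k-m$, and $z^k$ denotes the coordinates of $p_k$. On $E_j$ we have $u^2=u_n(q_k)^2+o(1)$. If steps $j,\dots,k-1$ are short, then $\bar B(z^k,R+1)\subset Q$.

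**Claim 1.** *The probability that $E_k$ holds and step $k$ is neither short nor final is $o(\lambda_k)$.*

Call $z\in Q$ *slow* if $V_1(z)\le\theta$. If $z$ and $\tilde z$ are slow, then $\partial_1Z_j(z)+\partial_1Z_j(\tilde z)\le-2(1-\theta)u$. For $\|z-\tilde z\|\ge1$, this sum has conditional variance $4-2W_1(z-\tilde z)\le4(1-2\theta)$. Also, $\|V(z)\|>3$ requires $\|\nabla Z_j(z)\|>2u$.

We apply the Borell–TIS inequality (Adler and Taylor, 2007, Th 2.1.1), noting that $(1-\theta)^2>1-2\theta$. Outside an event of conditional probability at most $e^{-(1+c)u^2/2}=o(\lambda_k)$, we have $\|V\|\le3$ on $Q$, and the slow set has diameter at most 1.

Assume this and $G$. Away from the slow set, the length of a piece of the curve is at most $8/\theta$ times its gain in $z_1$. Before $t_{k+1}$ we have $z_1\le z_1^k+2$, by (16). So the curve travels at most $16/\theta$ from $z^k$ before its first slow point. If there is such a point, the whole slow set lies in $\{z_1\ge z_1^k-1\}$, and each later excursion from it has length at most $24/\theta$. The curve thus stays within $40/\theta+1<R$ of $z^k$, which proves the claim.

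**Claim 2.** *The event $\mathcal D=\bigcup_k\big(E_k\cap\{\|p_k-q_k\|>\mu^{-5/2}\}\big)$ has probability $o(1)$.*

We need this precision because a displacement of order $\mu^{-2}$ can change $\lambda_k$ by a constant factor. Near the arc, there is a $C^2$ map $\psi$ into $\mathbb R^{d-1}$ that is constant on gradient lines, vanishes on $\gamma$, and makes $(f,\psi)$ a chart. It is obtained by following each line to the level $f(x_0)$. On $E_k$ we have $\|p_k-q_k\|\le C\|\psi(p_k)\|$.

Write $\xi(s)=\nabla_\perp Z_j(se_1)$, $\xi_1(s)=\partial_1Z_j(se_1)$ and $\Xi(s)=\nabla^2_\perp Z_j(se_1)$. On $E_{k+1}\cap G\cap\{M_j\le u/4\}$, the curve up to $t_{k+1}$ is a graph over $s=z_1$, with slope $V_\perp/V_1+O(\mu^{-3})$. A first Taylor expansion gives $z_\perp(s)=u^{-1}\int_0^s\xi+O(M_j^2u^{-2})$. A second one, together with (16), gives
$$(z^{k+1}-z^k)_\perp=Y_j+O(M_j^3\mu^{-3}),$$
where
$$Y_j=\int_m^{m+1}\Big[\frac{\xi(s)}u+\frac1{u^2}\Big(\Xi(s)\int_0^s\xi-\xi_1(s)\xi(s)\Big)\Big]ds.$$
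The same estimate holds trivially when $M_j>u/4$.

We have $\mathbb E[Y_j\mid\mathcal F_j]=0$. Indeed, for $s\ge m$, the variables $\xi(s),\xi_1(s),\Xi(s)$ involve only unrevealed cubes. So the linear term is conditionally centered, and the conditional mean of each product is the corresponding covariance of the stationary field. Each such covariance is a derivative of $r$ of odd order in $z_\perp$, evaluated on the first axis. It vanishes because $r$ is even in $z_\perp$.

Since $\mathrm D\psi(p_j)O_je_1=0$, on $E_{k+1}\cap G$ we obtain
$$\psi(p_{k+1})-\psi(p_k)=hB_jY_j+O(hM_j^3\mu^{-3}),$$
where the matrix $B_j$ is bounded and $\mathcal F_j$-measurable. The variables $\mathbf 1_{E_j}B_jY_j$ are $\mathcal F_{j+m+1}$-measurable and have bounded second moments. They form martingale differences along each residue class of $j$ modulo $m+1$. There are $O(1/h)$ terms, so Doob's inequality and (17) give
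$$\max_k\mathbf 1_{E_k}\|\psi(p_k)\|=O_P\big(\sqrt h+\mu^{-3}\big)=o_P(\mu^{-5/2}).$$

**Claim 3.** *We have $\mathbb P(T_k)=\lambda_k\big(\mathbb P(E_{k-m})+o(1)\big)$.*

Let $\Delta=\{\zeta\in Q:\|V(\zeta)\|\le u^{-2}\}$. On $T_k\cap G$, the curve is trapped and has a limit point $z^\star$ with $B(z^\star,1)\subset Q$, so $|\Delta|>0$. Let $X=1/(u^d|\Delta|)$ on this event, and $X=0$ otherwise. By Fubini's theorem,
$$\mathbb P(T_k\cap G)=\int_Q\mathbb E\big[u^dX\,\mathbf 1\{\zeta\in\Delta\}\big]\,d\zeta.\tag{18}$$

*Regression at $\zeta$.* Fix $\zeta\in Q$, and let $\Gamma=-H_r$, so that $\Gamma(0)=\mathbf I$ and $\mathrm D\Gamma(0)=0$. Put
$$\tilde N=\nabla Z_j-\Gamma(\cdot-\zeta)\nabla Z_j(\zeta),\qquad b=u^2V(\zeta).$$
Since $\nabla Z_j(\zeta)=-ue_1+b/u$, we have
$$V=W(\cdot-\zeta)+u^{-1}\big(\tilde N+\Gamma(\cdot-\zeta)\,b/u\big).\tag{19}$$
On $E_j\cap G\cap\{\zeta\in\Delta\}$, (15) and (19) define a configuration, with
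$$A=\mathrm D\tilde N(\zeta)=H_{Z_j}(\zeta),\qquad M=C\big(1+\|\tilde N\|_{C^2(\mathcal B)}\big)\le CM_j.$$

Given $\mathcal F_j$, the matrix $A$ is distributed as $\mathbf A$. The vector $\nabla Z_j(\zeta)$ involves only unrevealed cubes, so it is conditionally standard normal and independent of $\tilde N$. Thus $b$ is conditionally independent of $(A,M)$, with density
$$(2\pi)^{-d/2}u^{-d}\exp\Big(-\frac{u^2}2+b_1-\frac{\|b\|^2}{2u^2}\Big).\tag{20}$$
Furthermore, $d\zeta=\chi^{d-1}u^{-(d-1)/3}\,d\zeta_1\,dw$. Hence, uniformly over nonnegative functions $\varphi$ of $(\zeta_1,w,A,b,M)$,
$$\int_Q\mathbb E\big[\mathbf 1_{E_j}u^d\varphi\,\mathbf 1\{\zeta\in\Delta\}\big]d\zeta=(1+o(1))\frac{\lambda_k}{K_\Phi}\,\mathbb E\Big[\mathbf 1_{E_j}\iiint\varphi\,e^{b_1}\,db\,dw\,d\zeta_1\Big].\tag{21}$$
On the right, $b$ ranges over the unit ball, and the range of $(\zeta_1,w)$ exhausts $[4,L)\times\mathbb R^{d-1}$ as $n\to\infty$.

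*A bound on $X$.* Suppose that $\zeta\in\Delta$ and $X>0$. By (11), $\|z^\star-\zeta\|\le C_1M/u$, so Lemma 2 gives $\|\mathrm DV\|\le CM/u$ on $B(z^\star,1/u)$. As $\|V(z^\star)\|\le u^{-2}/2$, the set $\Delta$ contains $B(z^\star,c/(Mu))$. Together with Theorem 1(i), this yields
$$X\le CM^d\,\mathbf 1\{\|w\|\le CM^{1/3}\}.\tag{22}$$

*The limit of $X$.* Let $\Omega$ be the set of $(\zeta_1,w,A,b)$ such that $\zeta_1\in(4,L)\setminus\mathbb Z$, $\|b\|<1$ and $(w,A,b)\in\mathcal C\cup\mathcal E$. It is open and has full measure in the parameter range. The function
$$X_\infty=\mathbf 1\{m<\zeta_1<m+1\}\,\frac{\mathbf 1_{\mathcal C}(w,A,b)}{v(A,b)}$$
is continuous on $\Omega$.

Consider any sequence of the above configurations in which $n\to\infty$, $M$ is bounded, and the parameters converge in $\Omega$. The error in (15) is $o(u^{-2})$, so Theorem 1(ii) applies. With (16), it shows that eventually $T_k$ holds if and only if the limit has $m<\zeta_1<m+1$ and $(w,A,b)\in\mathcal C$. In that case $u^d|\Delta|\to v(A,b)$, by (11) and (13). Consequently, for any compact $\mathcal K\subset\Omega$ and any $\bar M$,
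$$X=X_\infty+o(1)\tag{23}$$
uniformly over configurations with parameters in $\mathcal K$ and $M\le\bar M$.

*Integration.* By Lemma 3, the choice $\varphi=X_\infty\mathbf 1_{\mathcal K}$ makes the right side of (21) equal to $\lambda_k(\iota_{\mathcal K}\,\mathbb P(E_j)+o(1))$, where $\iota_{\mathcal K}\uparrow1$ as $\mathcal K\uparrow\Omega$.

For an upper bound on (18), note that by (17), (21) and (22), the event $\{M>\bar M\}$ contributes at most $C\lambda_k/\bar M$. For fixed $\bar M$, (22) also shows that the parameters outside $\mathcal K$ with $M\le\bar M$ contribute an arbitrarily small multiple of $\lambda_k$ once $\mathcal K$ is large. On what remains we use (23).

For a lower bound, fix $\mathcal K$ and keep only the parameters in $\mathcal K$. Discarding $\{M>\bar M\}$ costs at most $C_{\mathcal K}\lambda_k/\bar M$, and discarding $G^c$ costs $o(\lambda_k)$. We use (23), then let $\bar M\to\infty$, and finally let $\mathcal K\uparrow\Omega$. This proves the claim.

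**Conclusion.** Fix $\Lambda^*>0$. Let $S_n=\max\{s\le S:\Lambda_n(s)\le\Lambda^*\}$ and $k_n=\lceil S_n/h\rceil$. Uniformly over $k\le k_n$, we have $\sum_{i<k}\lambda_i=\Lambda_n(kh)+o(1)$, and these sums are bounded.

The events $T_i$ with $i<k$ are disjoint from each other and from $E_k$. Conversely, if $E_m$ holds and $E_k$ fails, then either $\mathcal D$ occurs, or for some $i<k$ we have $T_i$ or the event of Claim 1. Writing $\pi_k=\mathbb P(E_k)$, the three claims give
$$1-\pi_k=\sum_{m\le i<k}\mathbb P(T_i)+o(1)=\sum_{m\le i<k}\lambda_i\pi_{i-m}+o(1)=\sum_{i<k}\lambda_i\pi_i+o(1).\tag{24}$$
The last equality holds because $(\pi_i)$ is nonincreasing, so that $\sum_i\lambda_i(\pi_{i-m}-\pi_i)\le m\max_i\lambda_i$.

Without its error term, (24) is solved by $\prod_{i<k}(1-\lambda_i)$. The discrete Gronwall inequality therefore gives $\pi_k=e^{-\Lambda_n(kh)}+o(1)$. Since
$$E_{\lceil s/h\rceil}\subset\{\hat s\ge s\}\subset\bigcap_{(i+1)h<s}T_i^c,$$
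we obtain (5) uniformly over $s\le S_n$. For $s>S_n$, both terms in (5) are at most $e^{-\Lambda^*}+o(1)$. As $\Lambda^*$ is arbitrary, (5) follows.

The remaining assertions hold on each $T_k\cap G$, where $\hat s=kh+O(h)$. They also hold on $E_{k_n}$ when $S_n=S$. By (24), these events have total probability at least $1-e^{-\Lambda^*}-o(1)$, and we let $\Lambda^*\to\infty$. ∎

### 4.4 Proof of Corollaries 1 and 2

For Corollary 1, let $\ell_n=hu^{(d-1)/3}e^{u^2/2}/c_\Phi$. The hypothesis gives $\ell_n\le h^c$ for large $n$. So $u_n(\gamma(s))^2=u^2+o(1)$ for $s=O(\ell_n)$, and $\Lambda_n(t\ell_n)\to t$ for every $t\geq0$. The result follows from (5).

For Corollary 2, write (6) as $\mu^2I(\hat x_\infty)-b_n$. For $t\in\mathbb R$, let $s_n(t)\to s_*$ solve $\mu^2I(\gamma(s))=b_n+t$. Then $u_n(\gamma(s_n(t)))^2\sim2\log(1/h)$, and Laplace's method gives
$$\Lambda_n(s_n(t))\sim\frac{c_\Phi}h\,\big(2\log(1/h)\big)^{-(d-1)/6}\,\frac{e^{-b_n-t}}{\kappa\mu^2}\to e^{-t}.$$
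By (5), $\mathbb P(\hat s\ge s_n(t))\to\exp(-e^{-t})$. Hence $\hat s\to s_*$ in probability. Since $I\circ\gamma$ decreases near $s_*$, the variable $\mu^2I(\gamma(\hat s))-b_n$ has a Gumbel limit. Finally, Theorem 2 gives $\mu^2|I(\hat x_\infty)-I(\gamma(\hat s))|=O_P(\mu^{-1/2})$. ∎

### 4.5 Proof of Proposition 1

We may again work with $\Pi$. Choose $h^{-d+o(1)}$ deterministic points in $B(x,\mu^{-5/2}/2)$ that are at least $5h$ apart. Attach a frame to each one, and define $A,b,M$ as in (19), with $\zeta=0$ and the unit ball in place of $\mathcal B$. With $\varrho=1/(12\beta)$, consider the event
$$\|b\|\le\min(1,\varrho/8),\qquad\|A+\mathbf I\|\le\tfrac12,\qquad M\le\bar M.$$
These events are independent, since each depends only on the white noise within $2h$ of its point. By (20), for $\bar M$ large and fixed, each has probability at least $cu^{-d}e^{-u^2/2}=h^{\tau I(x)+o(1)}$.

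On such an event, $y^\top\nabla P_{A,b}(y)\le-\varrho^2/8$ for $\|y\|=\varrho$. If $G$ holds too, then by (8) and (13), $\nabla\hat f$ points strictly inward on the sphere of radius $h\varrho/u$ around the point. So $\hat f$ has a local maximum inside that sphere. The expected number of these events is at least $h^{-d+\tau I(x)+o(1)}$, and Chebyshev's inequality completes the proof. ∎
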